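\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.3in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\mbf}{\mathbf}
\newcommand{\mbb}{\mathbb}
\newcommand{\mc}{\mathcal}
\DeclareMathOperator{\diam}{diam}

\title{Deniable Letters and an Exact Condition for Secure Estimation of an Unstable Scalar System}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A scalar system with pole $\lambda>1$, known initial state and nonstochastic disturbances from an interval of positive length is observed through a finite memoryless uncertain wiretap channel, without feedback and with bounded blocklengths. The estimator's error has to be uniformly bounded, while every infinite sequence the eavesdropper can receive has to be compatible with a set of system paths of infinite diameter. It is shown that this is possible if and only if the zero-error capacity of the estimator's channel strictly exceeds $\log\lambda$ and some input letter is deniable. The latter is a blocklength-1 condition which can hold when the zero-error secrecy capacity vanishes. The strict inequality is needed even without an eavesdropper. Positive secrecy capacity is shown to be necessary if the eavesdropper's error has to diverge uniformly in its outputs. Above the capacity threshold, the best growth exponent of the eavesdropper's uncertainty volume, taken along each output sequence separately, is given by a multi-letter formula. It becomes single-letter if the estimator's channel is deterministic.
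\end{abstract}

\section{Introduction}

When an estimation error has to be bounded for every realization of the noise, a channel is measured by its zero-error capacity. Matveev and Savkin \cite{MS} found this for stochastic channels, and Nair \cite{Nair} for \textit{uncertain channels}, which only specify the outputs each input may produce. For a disturbed scalar system with pole $\lambda>1$ and a sensor-estimator channel $\mbf T_B$, the condition $C_0(\mbf T_B)>\log\lambda$ is sufficient for a uniformly bounded error and $C_0(\mbf T_B)\geq\log\lambda$ is necessary. These results do not decide the case of equality, and neither does their extension to channels with memory \cite{SFN}.

Wiese, Johansson, Oechtering, Papadimitratos, Sandberg and Skoglund \cite{W16} added an eavesdropper who listens through a second uncertain channel $\mbf T_C$ and whose error should be unbounded. Their main theorem says that secure estimation is possible if $C_0(\mbf T_B)>\log\lambda$ and the zero-error secrecy capacity $C_0(\mbf T_B,\mbf T_C)$ is positive. In \cite{W19} they obtained uniform divergence of the diameter and of the volume of the eavesdropper's uncertainty under the same hypotheses. For these uniform criteria they gave a converse if $\mbf T_B$ is injective, with a non-strict rate inequality, and they left general channels as an open problem.

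In this paper we give a necessary and sufficient condition for the problem of \cite{W16}, valid for all finite channels and all $\lambda>1$. Positivity of the secrecy capacity is replaced by the strictly weaker requirement that some input letter be \textit{deniable}: whatever the eavesdropper sees when this letter is sent could also stem from a letter which the estimator never confuses with it. The name is borrowed from plausible deniability, see \cite{BP} for a stochastic notion of it.

The other hypothesis of \cite{W16} cannot be weakened. We prove that a uniformly bounded error is impossible at $C_0(\mbf T_B)=\log\lambda$, with or without an eavesdropper. No formula for $C_0(\mbf T_B)$ is available for this purpose. Instead we extract from a hypothetical scheme an odd cycle of sets of codewords, and we apply to it a construction which shows that complements of odd cycles have Shannon capacity above 2. That fact is due to Bohman and Holzman \cite{BH}, and the construction we use is the one of Day and Johnson \cite{DJ} and Zhu \cite{Zhu}.

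We also determine what is lost when the secrecy capacity is zero. In that case the eavesdropper's error cannot diverge uniformly in its outputs. For the system of \cite{W16}, this completes the converse asked for in \cite{W19}. Along each single output sequence, however, a deniable letter still lets the eavesdropper's uncertainty volume grow exponentially if $C_0(\mbf T_B)>\log\lambda$. We characterize the best exponent and calculate it for deterministic $\mbf T_B$.

\textit{Outline:} The model is recalled in Section 2. The results are stated in Section 3 and proved in Section 4.

\section{Model}

Logarithms are to base 2. We write $\#S$ for the cardinality of a finite set and $\lvert E\rvert$ for the outer Lebesgue measure of $E\subset\mbb R$.

\subsection{Uncertain Channels}

Let $\mbf A,\mbf B,\mbf C$ be finite alphabets. An \textit{uncertain wiretap channel} assigns to each $a\in\mbf A$ nonempty sets $\mbf T_B(a)\subset\mbf B$ and $\mbf T_C(a)\subset\mbf C$, the outputs which $a$ \textit{can generate} at the estimator and at the eavesdropper. Words are transmitted letter by letter, so $\mbf T_B^n(a_1,\ldots,a_n)=\mbf T_B(a_1)\times\cdots\times\mbf T_B(a_n)$, and likewise for $\mbf T_C^n$. Words $a,a'\in\mbf A^n$ are \textit{confusable} if $\mbf T_B^n(a)\cap\mbf T_B^n(a')\neq\varnothing$. Otherwise they are \textit{separated} and we write $a\perp a'$.

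A \textit{zero-error code} of length $n$ assigns to each of its messages a nonempty set of codewords in $\mbf A^n$ such that codewords of different messages are separated. A message can generate whatever one of its codewords can generate. The code is a \textit{zero-error wiretap code} if each word in $\mbf C^n$ which some message can generate can be generated by two messages. The \textit{zero-error capacity} $C_0(\mbf T_B)$ is the supremum of $n^{-1}\log M$ over zero-error codes with $M$ messages and length $n$. The same supremum over zero-error wiretap codes is the \textit{zero-error secrecy capacity} $C_0(\mbf T_B,\mbf T_C)$, taken to be 0 if there are none.

We call $a\in\mbf A$ \textit{deniable} if
\begin{equation}\label{eq:den}
	\mbf T_C(a)\subset\bigcup_{a'\perp a}\mbf T_C(a').
\end{equation}
More generally, an \textit{$(M,\gamma,n)$-decoy code} is a zero-error code of length $n$ in which $M\geq1$ of the messages are marked as \textit{protected}, such that each word in $\mbf C^n$ which a protected message can generate can be generated by at least $\gamma$ messages, protected or not. If all messages are protected and $\gamma\geq2$, these are the wiretap codes with ignorance parameter $\gamma$ from \cite{W19}. A deniable letter $a$ gives a $(1,2,1)$-decoy code: the protected message is sent as $a$, the other one as any $a'\perp a$.

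\subsection{The Unstable Dynamical System}

Throughout, $\lambda>1$ and $\Omega>0$. A \textit{path} is a solution $x=(x(t))_{t=0}^\infty$ of
\[
	x(t+1)=\lambda x(t)+w(t),\qquad x(0)=0,\qquad w(t)\in[-\Omega/2,\Omega/2].
\]
We set $\omega:=\Omega/(\lambda-1)$. The states which can be reached from a given state in $t$ steps form an interval of length $\omega(\lambda^t-1)$.

As in \cite{W16}, a \textit{transmission scheme} has a bounded sequence of blocklengths $n_k\geq1$ with \textit{decoding times} $t_k:=n_1+\cdots+n_k$. In block $k$ the sensor sends an arbitrary element of a nonempty set $f_k(x(1),\ldots,x(t_k))\subset\mbf A^{n_k}$. The estimates $\hat x(t_k),\ldots,\hat x(t_{k+1}-1)$ are functions of the first $t_k$ outputs of $\mbf T_B$, and $\hat x(t)=0$ for $t<t_1$. The scheme is \textit{reliable} if there is a $\kappa>0$ with $\lvert x(t)-\hat x(t)\rvert\leq\kappa$ for all $t$, all paths, all codeword choices and all channel outputs. Confusable words can lead to the same estimates, so in a reliable scheme
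\begin{equation}\label{eq:close}
	x,x'\text{ can generate confusable words in }\mbf A^{t_k}\quad\Longrightarrow\quad\max_{t\leq t_k}\lvert x(t)-x'(t)\rvert\leq2\kappa.
\end{equation}

For $c\in\mbf C^\infty$, let $\mbf R_C(c)$ be the set of paths which can generate $c$, and call $c$ \textit{possible} if this set is nonempty. Following \cite{W16}, a scheme is \textit{secure} if for every possible $c$
\[
	\sup\{\lvert x(t)-x'(t)\rvert:x,x'\in\mbf R_C(c),\ t\geq0\}=\infty.
\]
Let $Y_k(c)$ be the set of states $x(t_k)$ of those paths which can generate the first $t_k$ letters of $c$. A scheme is \textit{uniformly secure} if $\inf_c\diam Y_k(c)\to\infty$ as $k\to\infty$. This corresponds to d-security in \cite{W19}. The \textit{volume exponent} of a scheme is
\[
	\nu:=\inf_c\,\liminf_{k\to\infty}\frac{\log\max\{1,\lvert Y_k(c)\rvert\}}{t_k}.
\]
Both infima are over the possible $c$. The use of the volume is taken from \cite{W19}, but $\nu$ does not ask for uniformity in $c$. Clearly $0\leq\nu\leq\log\lambda$.

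\section{Results}

\subsection{Main Results}

All statements refer to the model of Section 2.

\begin{theorem}\label{thm:main}
	There is a reliable and secure transmission scheme if and only if $C_0(\mbf T_B)>\log\lambda$ and $\mbf A$ contains a deniable letter.
\end{theorem}

In our scheme the sensor may use unprotected messages during an initial phase and only protected ones afterwards. The length of this phase depends on the exact value of $x(1)$. It is finite for every path, but it has no common upper bound. So whatever the eavesdropper has seen, it cannot exclude that the phase lasted one block longer and that a different message was sent in that block. As in \cite{W16}, the instability turns this one ambiguity into an unbounded error.

The harder part of the converse does not involve the eavesdropper.

\begin{theorem}\label{thm:rel}
	There is a reliable transmission scheme if and only if $C_0(\mbf T_B)>\log\lambda$.
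\end{theorem}

What is new compared with \cite{MS,Nair} is the exclusion of equality. This relies on $\Omega>0$. For an undisturbed system with integer $\lambda$ and unknown $x(0)\in[0,1)$, a noiseless channel with $\lambda$ letters suffices, since the sensor can send the digits of $x(0)$.

The next theorem shows that the hypotheses of \cite{W16} characterize the uniform criterion. Its direct part is known from \cite{W16,W19}.

\begin{theorem}\label{thm:unif}
	There is a reliable and uniformly secure transmission scheme if and only if $C_0(\mbf T_B)>\log\lambda$ and $C_0(\mbf T_B,\mbf T_C)>0$.
\end{theorem}

\subsection{Speed of Divergence}

For $C_0(\mbf T_B)>\log\lambda$ we define
\[
	\Gamma:=\sup\left\{\frac{\log\gamma}{n}:\text{there is an }(M,\gamma,n)\text{-decoy code with }M>\lambda^n\right\}.
\]

\begin{theorem}\label{thm:vol}
	Let $C_0(\mbf T_B)>\log\lambda$. The supremum of the volume exponents of reliable schemes equals $\min\{\log\lambda,\Gamma\}$. It is positive if and only if there is a deniable letter, and then it is approached by reliable and secure schemes.
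\end{theorem}

\subsection{Deterministic Sensor-Estimator Channels}

Suppose that $\mbf T_B$ is a function from $\mbf A$ onto $\mbf B$, so that $C_0(\mbf T_B)=\log\#\mbf B$. For $b\in\mbf B$ set
\begin{equation}\label{eq:d}
	d(b):=\max_{a:\mbf T_B(a)=b}\ \min_{c\in\mbf T_C(a)}\#\{\mbf T_B(a'):c\in\mbf T_C(a')\}.
\end{equation}

\begin{lem}\label{lem:det}
	If $\mbf T_B$ is a function onto $\mbf B$ and $\#\mbf B>\lambda$, then
	\[
		\Gamma=\max\Bigl\{\sum_{b\in\mbf B}P(b)\log d(b):\mathrm H(P)\geq\log\lambda\Bigr\},
	\]
	where $P$ ranges over the probability distributions on $\mbf B$ and $\mathrm H$ denotes entropy.
\end{lem}

\begin{example}
	Let all alphabets be $\{0,1\}$, let $\mbf T_B$ be the identity, and let $\mbf T_C(0)=\{0\}$ and $\mbf T_C(1)=\{0,1\}$. In any code, a codeword of maximal Hamming weight may reach the eavesdropper unchanged, and no other codeword can generate this output. Hence $C_0(\mbf T_B,\mbf T_C)=0$, and the sufficient conditions of \cite{W16,W19} fail for every $\lambda$.

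	However, the letter 0 is deniable. By Theorem \ref{thm:main}, reliable and secure estimation is possible exactly for $\lambda<2$, although by Theorem \ref{thm:unif} never uniformly. Since $d(0)=2$ and $d(1)=1$, we have $\Gamma=\max\{P(0):\mathrm H(P)\geq\log\lambda\}$. The choice $P(0)=0.77$ gives $\mathrm H(P)>0.77>\log1.7$. So for $\lambda\leq1.7$, the supremum in Theorem \ref{thm:vol} is $\log\lambda$, the exponent of an eavesdropper without any observations.
\end{example}

\section{Proofs}

Subsections \ref{ss:prelim} and \ref{ss:scheme} prove Theorem \ref{thm:main} up to the necessity of the rate condition, and they contain the direct parts of the other theorems. The necessity of the rate condition is the converse of Theorem \ref{thm:rel}. It is shown in Subsections \ref{ss:cycle} and \ref{ss:strict}. The remaining converses and Lemma \ref{lem:det} follow in Subsections \ref{ss:unif}--\ref{ss:det}.

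\subsection{Proof of Theorem \ref{thm:main}: Preliminaries}\label{ss:prelim}

We begin with the quantizer. Let $n\geq2$ be such that $\Lambda:=\lambda^n\geq2$, and put $\Delta:=\Omega/(4\lambda^2)$. Starting from $y_0=e_0=0$, define for $k\geq1$
\[
	m_k:=\left\lfloor\frac{x(kn)-\Lambda y_{k-1}}{\Delta}\right\rfloor,\qquad y_k:=\Lambda y_{k-1}+\Delta m_k,\qquad e_k:=x(kn)-y_k\in[0,\Delta).
\]
Then
\begin{equation}\label{eq:rec}
	\Delta m_k+e_k=\Lambda e_{k-1}+u_k,\qquad u_k:=\sum_{i=0}^{n-1}\lambda^{n-1-i}w((k-1)n+i).
\end{equation}
In particular, the indices $m_i$ with $i>k$ depend only on $e_k$ and on the disturbances from time $kn$ on. With $\sigma:=2+\omega/(2\Delta)$, which does not depend on $n$, let
\[
	\mbf I:=\{m\in\mbb Z:\lvert m\rvert\leq\sigma\Lambda\},\qquad\mbf J:=\{0,\ldots,\lfloor\Lambda\rfloor-1\}\subset\mbf I.
\]
We have $\#\mbf I\leq3\sigma\Lambda$ and $\#\mbf J\geq\Lambda/2$, and $\lvert u_k\rvert\leq\omega\Lambda/2$ implies $m_k\in\mbf I$.

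An estimator which learns $m_k$ from the $k$-th block of length $n$ can set $\hat x(kn+i):=\lambda^iy_k$ for $0\leq i<n$. Its error is at most $\Lambda(\Delta+\omega/2)$, so every such scheme is reliable. If $C_0(\mbf T_B)>\log\lambda$, there are large $n$ admitting a zero-error code with $\#\mbf I$ messages. This gives the direct part of Theorem \ref{thm:rel}.

\begin{lem}\label{lem:steer}
	For all $k\geq1$, $(m_1,\ldots,m_k)\in\mbf J^k$ and $e\in[0,\Delta)$ there is a path with these first $k$ indices, with $e_k=e$ and with $x(1)=\Delta/k$. The values $y_k$ of two different elements of $\mbf J^k$ differ by at least $\Delta$.
\end{lem}

\begin{proof}
	We aim at $e_1=\cdots=e_k=e$. By \eqref{eq:rec} this prescribes values $u_1,\ldots,u_k$ of modulus at most $\Delta\Lambda$. The choice $w(0)=\Delta/k$ is admissible and contributes at most $\Delta\Lambda$ to $u_1$. The second disturbance of block $i$ can contribute to $u_i$ any value of modulus up to $\lambda^{n-2}\Omega/2=2\Delta\Lambda$. So the prescribed values can be attained with all other disturbances equal to 0.

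	At the first position where two index sequences differ, the values $y_i$ differ by at least $\Delta$. This persists because $\Lambda\Delta-(\Lambda-1)\Delta=\Delta$.
\end{proof}

Next we turn to the codes. The product of an $(M,\gamma,n)$- and an $(M',\gamma',n')$-decoy code is an $(MM',\gamma\gamma',n+n')$-decoy code if the pairs of protected messages are protected. Every zero-error code is a decoy code with $\gamma=1$ and all messages protected. As in \cite{W19}, the rate of a code can therefore be raised by appending a zero-error code. If $C_0(\mbf T_B)>\log\lambda$ and $\eta>0$, choose one with $\eta M'>\lambda^{n'}$. It follows that
\begin{equation}\label{eq:pad}
	\Gamma\geq\frac{\log\gamma}{n+n'}\qquad\text{for every }(M,\gamma,n)\text{-decoy code with }M\geq\eta\lambda^n,
\end{equation}
where $n'$ depends on $\eta$ but not on the decoy code. In particular, a deniable letter implies $\Gamma>0$.

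Quantizer indices are attached to messages by random binning, cf.\ \cite{Wyner}.

\begin{lem}\label{lem:label}
	Consider an $(M,\gamma,n_0)$-decoy code with $M>\lambda^{n_0}$, and let $0<R<\min\{\log\lambda,n_0^{-1}\log\gamma\}$. For large $l$, with $n:=ln_0$ and $L:=\lceil2^{nR}\rceil$, the messages of its $l$-fold product can be given labels from $\mbf I$ such that
	\begin{enumerate}
		\item every element of $\mbf I$ is the label of a protected message;
		\item for each word in $\mbf C^n$ which a protected message can generate, the messages which can generate it carry at least $L$ different labels from $\mbf J$.
	\end{enumerate}
\end{lem}

\begin{proof}
	Draw the labels independently and uniformly. For large $l$ we have $L\leq\#\mbf J$, so $\mbf J$ contains $L$ disjoint sets of size at least $\#\mbf J/(2L)$. A label falls into a given one with probability at least $1/(12\sigma L)$. Property 2 holds if, for each word in question, each of these sets contains the label of one of the at least $\gamma^l$ messages which can generate the word. Hence the probability that 1 or 2 fails is at most
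	\[
		3\sigma\Lambda\exp\left(-\frac{M^l}{3\sigma\Lambda}\right)+L(\#\mbf C)^n\exp\left(-\frac{\gamma^l}{12\sigma L}\right).
	\]
	This tends to 0, as $M^l/\Lambda$ and $\gamma^l/L$ grow exponentially in $l$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}: Transmission Schemes}\label{ss:scheme}

Assume that $C_0(\mbf T_B)>\log\lambda$ and $\Gamma>0$, and let $0<R<\min\{\log\lambda,\Gamma\}$. We construct a reliable and secure scheme with $\nu\geq R$. In view of \eqref{eq:pad}, this proves the direct parts of Theorems \ref{thm:main} and \ref{thm:vol}.

Take a labelled code from Lemma \ref{lem:label} and let $n_k=n$ for all $k$. Call block $k$ \textit{open} for the path $x$ if
\[
	0<x(1)\leq\Delta/k\qquad\text{and}\qquad m_1,\ldots,m_k\in\mbf J.
\]
In an open block, the sensor may send any codeword of any message with label $m_k$. In every other block, it may send any codeword of any protected message with label $m_k$. This rule depends only on $x(1),\ldots,x(kn)$, and by property 1 it always offers a codeword. The estimator decodes the message and reads off $m_k$, so the scheme is reliable.

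Let $c$ be generated by the path $x$. The open blocks of $x$ are $1,\ldots,k_0$ for some finite $k_0\geq0$. For $i>k_0$, the $i$-th block of $c$ stems from a protected message. Let $\mbf J_i\subset\mbf J$ be the set of at least $L\geq2$ labels which property 2 provides for it.

Now let $k>k_0$. Put $m_i':=m_i$ for $i\leq k_0$, and choose any $m_i'\in\mbf J_i$ for $k_0<i\leq k$ and any $e_k'\in[0,\Delta)$. By Lemma \ref{lem:steer}, these values belong to a path $x'$ whose first $k$ blocks are open. This path can generate the first $k$ blocks of $c$: up to block $k_0$ it may send the same codewords as $x$, and in block $i>k_0$ it may use any message with label $m_i'$. By the second part of Lemma \ref{lem:steer}, $Y_k(c)$ thus contains $L^{k-k_0}$ disjoint intervals of the form $[y_k',y_k'+\Delta)$. Therefore
\begin{equation}\label{eq:vol}
	\lvert Y_k(c)\rvert\geq\Delta L^{k-k_0},
\end{equation}
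which shows $\nu\geq R$.

For security, take $k=k_0+1$, $m_k'\in\mbf J_k\setminus\{m_k\}$ and $e_k'=e_k$, and continue $x'$ from time $kn$ on with the disturbances of $x$. By \eqref{eq:rec}, $m_i'=m_i$ for all $i>k$. In these blocks $x$ used protected messages, which are always allowed, so $x'$ may send the same codewords. Hence $x'\in\mbf R_C(c)$. Since $\lvert x(t)-x'(t)\rvert\geq\Delta\lambda^{t-kn}$ for $t\geq kn$, the scheme is secure.

If $C_0(\mbf T_B,\mbf T_C)>0$, we can start in Lemma \ref{lem:label} from the product of a zero-error wiretap code and a long zero-error code. Then all messages are protected, so the sets $\mbf J_i$ exist for all $i\geq1$ and \eqref{eq:vol} holds with $k_0$ replaced by 0. This recovers the direct part of Theorem \ref{thm:unif}.

Conversely, suppose that no letter is deniable. By \eqref{eq:den}, each $a\in\mbf A$ then has an output $c(a)\in\mbf T_C(a)$ which only letters confusable with $a$ can generate. In a reliable scheme, let some path $x$ send $(a_t)_{t=1}^\infty$ and consider $c:=(c(a_t))_{t=1}^\infty$. Every word which can generate the first $t_k$ letters of $c$ is confusable with $(a_1,\ldots,a_{t_k})$. By \eqref{eq:close}, every path in $\mbf R_C(c)$ stays within $2\kappa$ of $x$, and $\diam Y_k(c)\leq4\kappa$ for all $k$. So the scheme is not secure, and $\nu=0$.

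\subsection{Proof of Theorem \ref{thm:rel}: Odd Cycles}\label{ss:cycle}

Let $G$ be the graph on $\mbf A$ in which distinct confusable letters are adjacent. We write $\boxtimes$ for the strong product of graphs, $H^n$ for strong powers, $\alpha$ for the independence number and $\Theta(H):=\lim_n\alpha(H^n)^{1/n}$. Thus $C_0(\mbf T_B)=\log\Theta(G)$. For vertex sets of a graph, $S\perp S'$ means that they are disjoint and not joined by an edge. In $G^n$ this is separation of words. In a strong product, two product sets satisfy $\perp$ as soon as their factors in one coordinate do.

We use Shannon's inequalities \cite{Shannon}: $\Theta(H\boxtimes H')\geq\Theta(H)\Theta(H')$, and $\Theta(H\sqcup H')\geq\Theta(H)+\Theta(H')$ for disjoint unions. Also $\Theta(H^n)=\Theta(H)^n$. For a finite graph $H$ define
\[
	\theta(H):=\lim_{m\to\infty}\frac{\Theta(H\boxtimes G^m)}{\Theta(G)^m}.
\]
The limit exists because the sequence is nondecreasing and bounded by the number of vertices of $H$. For a vertex set $S$, $\theta(S)$ refers to the induced subgraph. The function $\theta$ serves as an elementary substitute for a point of Zuiddam's asymptotic spectrum \cite{Zui}. It is invariant under isomorphisms, monotone in $S$ and at least $\alpha$. Passing to the limit in the above relations for $\Theta$ gives
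\begin{gather}
	\theta(S\cup S')\geq\theta(S)+\theta(S')\ \text{ if }S\perp S',\qquad\theta(H\boxtimes H')\geq\theta(H)\theta(H'),\label{eq:super}\\
	\theta(H^n)=\theta(H)^n,\qquad\theta(H\boxtimes G)=\theta(H)\Theta(G).\label{eq:mult}
\end{gather}
Here one writes $H\boxtimes H'\boxtimes G^{2m}$ as $(H\boxtimes G^m)\boxtimes(H'\boxtimes G^m)$ and $H^n\boxtimes G^{nm}$ as $(H\boxtimes G^m)^n$.

The next lemma is a weighted form of the theorem of Bohman and Holzman \cite{BH}. The substitution \eqref{eq:subst} in its proof is that of \cite[Lemma 5]{DJ} and \cite[Proposition 2.6]{Zhu}.

\begin{lem}\label{lem:cycle}
	Let $r\geq1$ and let $Z,W_0,\ldots,W_{2r-1}$ be vertex sets of a graph $H$ with
	\[
		Z\perp W_0,\qquad W_i\perp W_{i+1}\quad(0\leq i\leq2r-2),\qquad W_{2r-1}\perp Z.
	\]
	Assume $\theta(W_i)\geq p_0\geq0$ for even $i$ and $\theta(W_i)\geq p_1\geq0$ for odd $i$. Then, with $N:=2^{r-1}$,
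	\[
		(p_0+p_1)^N+\theta(Z)^N\leq\theta(H)^N.
	\]
\end{lem}

\begin{proof}
	We use induction over $r$. For $r=1$ the three sets satisfy $\perp$ pairwise and the claim follows from \eqref{eq:super}. For $r\geq2$, extend the sequence by $W_i:=W_{i-2}$ for $2r\leq i\leq4r-5$. Consecutive sets still satisfy $\perp$, and $W_{4r-5}=W_{2r-1}$. In $H^2$ define $Z':=Z\times Z$ and
	\begin{equation}\label{eq:subst}
		W_i':=(W_i\times W_{2i+1})\cup(W_{i+2}\times W_{2i}),\qquad0\leq i\leq2r-3.
	\end{equation}
	Since $W_{2i+1}\perp W_{2i}$, \eqref{eq:super} gives $\theta(W_i')\geq p_{i\bmod2}(p_0+p_1)$ and $\theta(Z')\geq\theta(Z)^2$.

	To see $W_i'\perp W_{i+1}'$, compare the four pairs of products. Those whose first factors have the indices $(i,i+1)$, $(i+2,i+1)$ or $(i+2,i+3)$ satisfy $\perp$ in the first coordinate. The remaining pair has the second factors $W_{2i+1}\perp W_{2i+2}$. Finally, both products in $W_0'$ have a factor $W_0$, and both products in $W_{2r-3}'$ have a factor $W_{2r-1}$. So $Z'\perp W_0'$ and $W_{2r-3}'\perp Z'$. The induction hypothesis in $H^2$ and \eqref{eq:mult} give the claim.
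\end{proof}

\subsection{Proof of Theorem \ref{thm:rel}: The Converse}\label{ss:strict}

Assume that $\Theta(G)\leq\lambda$ and that a reliable scheme with error bound $\kappa$ exists. Keeping one element of each set $f_k(\cdot)$ preserves reliability, so we may assume that the path determines the letters sent.

\textit{Step 1: A lower density.} For a path $x$ let
\[
	\xi(x):=\lim_{t\to\infty}\lambda^{-t}x(t)=\sum_{t=0}^\infty\lambda^{-t-1}w(t),
\]
and let $[x]_t$ be the set of paths which agree with $x$ up to time $t$. Then
\[
	I_t(x):=\xi([x]_t)=\lambda^{-t}\bigl(x(t)+[-\omega/2,\omega/2]\bigr).
\]
For $t'>t$, every closed subinterval of $I_t(x)$ of length $\omega\lambda^{-t'}$ equals $I_{t'}(x')$ for some $x'\in[x]_t$. With $D:=2\kappa+\omega$, \eqref{eq:close} shows for every decoding time $t$ that
\begin{equation}\label{eq:sep}
	\lvert\xi(x)-\xi(x')\rvert>D\lambda^{-t}\quad\Longrightarrow\quad x\text{ and }x'\text{ send separated words of length }t.
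\end{equation}

For a set $X$ of paths and a decoding time $t$, let $S_t(X)\subset\mbf A^t$ be the set of words sent by paths in $X$, and let
\[
	\mu_t(X):=\lambda^{-t}\theta(S_t(X)).
\]
For decoding times $t'>t$ we have $S_{t'}(X)\subset S_t(X)\times\mbf A^{t'-t}$. By \eqref{eq:mult} and $\Theta(G)\leq\lambda$, the sequence $\mu_t(X)$ is therefore nonincreasing. Denote its limit by $\mu(X)$. A maximal subset of $\xi(X)$ with mutual distances above $D\lambda^{-t}$ has at least $\lambda^t\lvert\xi(X)\rvert/(2D)$ points. So \eqref{eq:sep} and $\theta\geq\alpha$ yield $\mu(X)\geq\lvert\xi(X)\rvert/(2D)$.

A \textit{cylinder} is a nonempty union of sets $[x]_t$ with a common $t$. Its image under $\xi$ is a bounded union of intervals of equal positive length, and hence a finite union of intervals. We set
\[
	\rho:=\inf\left\{\frac{\mu(X)}{\lvert\xi(X)\rvert}:X\text{ is a cylinder}\right\}\in\left[\frac1{2D},\infty\right).
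\]
If $X$ is a cylinder and $O\subset\xi(X)$ is a finite union of intervals with $\lvert O\rvert>0$, then
\begin{equation}\label{eq:dens}
	\mu(X\cap\xi^{-1}(O))\geq\rho\lvert O\rvert.
\end{equation}
Indeed, for large $t$ the set $\{x\in X:I_t(x)\subset O\}$ is a cylinder contained in $X\cap\xi^{-1}(O)$. Its image contains all points of $O$ at distance more than $\omega\lambda^{-t}$ from the complement of $O$. The measure of these points tends to $\lvert O\rvert$.

\textit{Step 2: Chains of overlapping intervals.} Fix positive integers $r$ and $b_0$ with $r\omega/2>D$ and $\lambda^{b_0}\geq r/2+1$, and set
\[
	b_1:=b_0+\max_kn_k,\qquad\beta_0:=\tfrac16\lambda^{-b_1}(\#\mbf A)^{-(r+1)b_1}.
\]
Only now let $0<\varepsilon<1/2$. Choose a cylinder $X$ with image $E:=\xi(X)$ and a decoding time $s$ such that $X$ is a union of sets $[x]_s$ and
\begin{equation}\label{eq:tight}
	\mu_s(X)\leq(1+\varepsilon)\rho\lvert E\rvert.
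\end{equation}
Choose $b\in[b_0,b_1]$ such that $s+b$ is a decoding time, and put $h:=\omega\lambda^{-s-b}$. We call the letters at the positions $s+1,\ldots,s+b$ of a word its \textit{middle part}.

Let $\mc P\subset X$ be a maximal set of paths whose intervals $I_s(x)$ are pairwise disjoint. It is finite. Every interval $I_s(x)$ with $x\in X$ meets one of these, so $\lvert E\rvert\leq3\omega\lambda^{-s}\#\mc P$. For each $x\in\mc P$ choose $x_0,\ldots,x_r\in[x]_s$ with
\[
	I_{s+b}(x_j)=\min I_s(x)+[jh/2,\,jh/2+h].
\]
These intervals fit into $I_s(x)$ by the choice of $b_0$. By the pigeonhole principle, there are words $v_0,\ldots,v_r\in\mbf A^b$ and a set $\mc P'\subset\mc P$ with $\#\mc P'\geq(\#\mbf A)^{-(r+1)b}\#\mc P$ such that $x_j$ sends the middle part $v_j$ for all $x\in\mc P'$ and all $j$.

The left end points of $I_{s+b}(x_0)$ and $I_{s+b}(x_r)$ have distance $rh/2>D\lambda^{-s-b}$. Applying \eqref{eq:sep} to continuations which attain them shows that $x_0$ and $x_r$ send separated words of length $s+b$. The first $s$ letters of these words coincide, so
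\begin{equation}\label{eq:ends}
	v_0\perp v_r.
\end{equation}

Define the cylinders $X_j:=\bigcup_{x\in\mc P'}[x_j]_{s+b}\subset X$ for $0\leq j\leq r$, and the overlaps $O_j:=\xi(X_{j-1})\cap\xi(X_j)$ for $1\leq j\leq r$. Each $O_j$ consists of $\#\mc P'$ disjoint closed intervals of length $h/2$. Hence $\lvert O_j\rvert=\beta\lvert E\rvert$ for a number $\beta\in[\beta_0,1/2]$ which does not depend on $j$. Choose $\delta>0$ so small that each of the sets
\[
	E_j:=\{y\in E:\operatorname{dist}(y,O_j)\geq\delta\}
\]
has measure at least $(1-\beta-\varepsilon)\lvert E\rvert$, and choose a decoding time $t>s+b$ with $D\lambda^{-t}<\delta$. For $1\leq j\leq r$ let
\[
	S_j^-:=S_t(X_{j-1}\cap\xi^{-1}(O_j)),\quad S_j^+:=S_t(X_j\cap\xi^{-1}(O_j)),\quad S_j^0:=S_t(X\cap\xi^{-1}(E_j)).
\]
All words in $S_j^-$ have the middle part $v_{j-1}$, and all words in $S_j^+$ have the middle part $v_j$. The three sets lie in the subgraph $H$ of $G^t$ induced by $S_s(X)\times\mbf A^{t-s}$. With $Q:=\rho\lvert E\rvert\lambda^t>0$, we obtain from \eqref{eq:mult}, \eqref{eq:tight}, \eqref{eq:dens} and \eqref{eq:sep}
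\begin{equation}\label{eq:masses}
	\theta(H)\leq(1+\varepsilon)Q,\quad\theta(S_j^\pm)\geq\beta Q,\quad\theta(S_j^0)\geq(1-\beta-\varepsilon)Q,\quad S_j^0\perp S_j^\pm.
\end{equation}

\textit{Step 3: An odd cycle in $H^r$.} For $0\leq j\leq r$ let
\[
	U_j:=S_1^+\times\cdots\times S_j^+\times S_{j+1}^-\times\cdots\times S_r^-.
\]
Let $V$ be the union of the $2^r-1$ products whose $i$-th factor is $S_i^-$ or $S_i^0$ for every $i$ and is $S_i^0$ for at least one $i$. By \eqref{eq:masses}, these products satisfy $\perp$ pairwise, and $V\perp U_j$ for every $j$. From \eqref{eq:super} we get
\[
	\theta(U_j)\geq\beta^rQ^r,\qquad\theta(V)\geq\bigl((1-\varepsilon)^r-\beta^r\bigr)Q^r.
\]

For $1\leq j<r$, let $\tau_j$ exchange the middle parts of the $j$-th and $(j+1)$-th components of a vertex of $H^r$. Since the middle parts of the vertices of $H$ are unrestricted, $\tau_j$ is an automorphism of $H^r$. It fixes every element of $U_j$, because there both middle parts equal $v_j$. Set $\pi_1:=\mathrm{id}$ and $\pi_{j+1}:=\pi_j\circ\tau_j$. Then $\pi_jU_j=\pi_{j+1}U_j$, and thus $\pi_jU_j\perp\pi_{j+1}V$.

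The map $\pi_r=\tau_1\circ\cdots\circ\tau_{r-1}$ moves the middle part of the last component to the first one. So the first component has the middle part $v_r$ throughout $\pi_rU_r$, while it has the middle part $v_0$ throughout $U_0$. By \eqref{eq:ends}, $\pi_rU_r\perp U_0$. Altogether, neighbors in the following chain satisfy $\perp$:
\[
	U_0\perp\pi_1V\perp\pi_1U_1\perp\pi_2V\perp\pi_2U_2\perp\cdots\perp\pi_rV\perp\pi_rU_r\perp U_0.
\]
We apply Lemma \ref{lem:cycle} in $H^r$ with $Z=U_0$ and $N=2^{r-1}$. After division by $Q^{rN}$, this gives
\[
	(1-\varepsilon)^{rN}+\beta_0^{rN}\leq(1+\varepsilon)^{rN}.
\]
The numbers $r$, $N$ and $\beta_0>0$ do not depend on $\varepsilon$, so this is false for small $\varepsilon$. The contradiction proves Theorem \ref{thm:rel}, and with it Theorem \ref{thm:main}.

\subsection{Proof of Theorem \ref{thm:unif}}\label{ss:unif}

It remains to derive $C_0(\mbf T_B,\mbf T_C)>0$ from reliability and uniform security. The following notation applies to any reliable scheme and any decoding time $t=t_k$. Let $S\subset\mbf A^t$ be the set of words the sensor can send up to time $t$. For $a\in S$ pick a path $x$ which can generate $a$, and set $z(a):=\lfloor x(t)/(2\kappa)\rfloor$. For $c\in\mbf C^t$ let
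\[
	\mbf Z(c):=\{z(a):a\in S,\ c\in\mbf T_C^t(a)\}.
\]
We also write $Y_k(c)$ for such finite words. By \eqref{eq:close},
\begin{equation}\label{eq:z}
	\lvert z(a)-z(a')\rvert\leq1\ \text{ for confusable }a,a'\in S,\qquad Y_k(c)\subset\bigcup_{z\in\mbf Z(c)}2\kappa[z-1,z+2].
\end{equation}

Every word with $\mbf Z(c)\neq\varnothing$ extends to a possible sequence. By uniform security we can thus fix $k$ with $\diam Y_k(c)\geq16\kappa$ for all these words. Then each nonempty $\mbf Z(c)$ contains two integers at distance at least 5. The values of $z$ are not yet messages, because the estimator may confuse neighboring ones. We remedy this in a product by random clustering, in the spirit of Linial and Saks \cite{LS}.

Apply $z$ componentwise to map $S^l$ to $\mbb Z^l$, equipped with the maximum distance. Declare the points of $\mbb Z^l$ to be \textit{centers} independently with probability $5^{-l}$. A point is \textit{captured} by a center if this center is within distance 1 and no other center is within distance 2. A given point is captured with probability
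\[
	3^l5^{-l}(1-5^{-l})^{5^l-1}\geq\tfrac13(3/5)^l.
\]
To each center assign the words of $S^l$ whose images it captures, and drop the centers without words. Confusable words have images at distance at most 1. If both are captured, the center of the one is within distance 2 of the other, so the centers coincide. Hence we have a zero-error code with centers as messages.

Consider a word in $\mbf C^{tl}$ which some element of $S^l$ can generate. Among the images of the elements which can generate it there are $2^l$ points with mutual distances at least 5. The balls of radius 2 around them are disjoint. So they are captured independently, and never two by the same center. Splitting them into two halves shows that fewer than two are captured with probability at most $2\exp(-(6/5)^l/6)$. There are at most $(\#\mbf C)^{tl}$ words to consider. For large $l$, some choice of centers therefore captures two points for each of them. This is a zero-error wiretap code with at least two messages, so $C_0(\mbf T_B,\mbf T_C)>0$.

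\subsection{Proof of Theorem \ref{thm:vol}}

After Subsections \ref{ss:prelim} and \ref{ss:scheme}, we only need to show that a reliable scheme with $\nu>R>0$ implies $\Gamma\geq R$. We already know that $\nu>0$ requires a deniable letter.

A \textit{history} consists of a path up to some decoding time, an input word it can generate up to that time, and an eavesdropper word which this input word can generate. Call a history of length $t_k$ with eavesdropper word $c$ \textit{good} if $\lvert Y_k(c)\rvert\geq2^{Rt_k}$. There is a history all of whose proper extensions are good. Otherwise we could extend again and again to histories which are not good, and the limit would be a possible sequence contradicting $\nu>R$. Fix such a history, with length $s$ and eavesdropper word $c^*$.

Let $t=t_k>s$. Choose $M\geq\omega(\lambda^{t-s}-1)/(3\kappa)$ extensions to length $t$ whose final states are at least $3\kappa$ apart. Their input words are separated by \eqref{eq:close} and share the first $s$ letters. So their tails $a^1,\ldots,a^M\in\mbf A^{t-s}$ form a zero-error code. Further, take $S$, $z$ and $\mbf Z$ as in Subsection \ref{ss:unif}. For each $u\in\mbf A^s$ and each $p\in\{0,1\}$, the nonempty ones among the sets
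\[
	\{a\in\mbf A^{t-s}:ua\in S,\ z(ua)=j\},\qquad j\equiv p\pmod2,
\]
form a zero-error code $\mbf F_{u,p}$ by \eqref{eq:z}.

Fix $l$ with $2^l>2(\#\mbf A)^s$. The $l$-fold product of the $(1,2,1)$-decoy code has $2^l$ messages, which we call flags. Each eavesdropper output of the protected flag can be generated by every flag. Prefix $a^1,\ldots,a^M$ with the protected flag, and prefix each code $\mbf F_{u,p}$ with an unprotected flag of its own. The union is a zero-error code of length $l+t-s$, in which we protect the $M$ messages of the first kind.

An eavesdropper output of a protected message ends in a word $c\in\mbf T_C^{t-s}(a^i)$ for some $i$. Then $c^*c$ belongs to a good history, so \eqref{eq:z} gives $\#\mbf Z(c^*c)\geq\gamma:=\lceil2^{Rt}/(6\kappa)\rceil$. Each $j\in\mbf Z(c^*c)$ yields a message of some $\mbf F_{u,p}$ which, together with its flag, can generate the whole output, and different $j$ yield different messages. We have obtained an $(M,\gamma,l+t-s)$-decoy code with $M\geq\eta\lambda^{l+t-s}$, where $\eta>0$, $l$ and $s$ do not depend on $k$. Letting $k\to\infty$ in \eqref{eq:pad} shows $\Gamma\geq R$.

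\subsection{Proof of Lemma \ref{lem:det}}\label{ss:det}

Take an $(M,\gamma,n)$-decoy code with $M>\lambda^n$ and one codeword of each protected message. Their images under $\mbf T_B^n$ are $M$ different words. Let $(b_1,\ldots,b_n)$ be one of them. For each letter of its codeword choose an eavesdropper output attaining the minimum in \eqref{eq:d}. The inputs which can generate the resulting word have at most $\prod_id(b_i)$ images, so $\gamma\leq\prod_id(b_i)$. Let $P$ be the average of the $n$ marginals of the uniform distribution on the $M$ images. Then $\log\gamma\leq n\sum_bP(b)\log d(b)$, and subadditivity and concavity of entropy give $n\mathrm H(P)\geq\log M>n\log\lambda$. This proves the upper bound on $\Gamma$.

The lower bound is trivial if $d\equiv1$. Otherwise a maximizer $a^*$ in \eqref{eq:d} for some $b$ with $d(b)\geq2$ is deniable. Let $P$ be rational with $\mathrm H(P)>\log\lambda$, and let $nP$ be integral. For each word in $\mbf B^n$ with letter frequencies $P$, introduce a protected message, sent as $a^*$ followed by maximizers from \eqref{eq:d} for its letters. For each word in $\mbf B^n$, introduce an unprotected message, sent as any $a'\perp a^*$ followed by any preimage of the word. This is an $(M,\gamma,n+1)$-decoy code with
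\[
	\log M=n\mathrm H(P)-o(n),\qquad\log\gamma=n\sum_bP(b)\log d(b).
\]
Letting $n\to\infty$ gives $\Gamma\geq\sum_bP(b)\log d(b)$. Since $\#\mbf B>\lambda$, mixing with the uniform distribution shows that such $P$ are dense in $\{P:\mathrm H(P)\geq\log\lambda\}$. The lemma follows.

\end{document}
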